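# Latent Dimension and the Cost of KL-Robust Backups: An Exact Exponent for Decoder Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Soft Actor-Critic (DR-SAC) evaluates each KL-robust Bellman backup on synthetic successors produced by a decoder. We study how many decoder calls such a backup needs. We assume that the latent variable is standard Gaussian in $\mathbb R^\ell$, that the decoder is a black box, and that the successor's value is an $L$-Lipschitz function of the latent with range at most $B\ge L$. Fix the KL radius $\delta$ and let $\varepsilon/L\to0$. The number $N$ of calls needed to locate the backup in a window of width $\varepsilon$ satisfies

$$\log N=(1+o(1))\min\left\{\frac{\delta B}{\varepsilon},\ \ell\,\psi\!\left(\frac{\delta^2L^2}{\ell\varepsilon^2}\right)\right\}$$

uniformly in $\ell$, for an explicit function $\psi$, provided $B\ge\delta L^2/(2\varepsilon)$ or $B=o(\delta L^2/\varepsilon)$. For the remaining $B$, the formula holds up to a constant factor. The lower bound covers adaptive algorithms with gradient access. The upper bound changes only the latent points and weights used by DR-SAC's empirical backup. For fixed $\ell$, the optimal cost is $(L/\varepsilon)^{\ell+o(1)}$, whereas sampling from the prior is exponentially expensive. We also derive regret bounds for an exact decoder and an idealized critic.

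## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) replaces the expectation in the Bellman equation by its worst case over a ball of transition laws. In continuous spaces, an offline dataset has about one successor per state–action pair, which is too few to evaluate this worst case directly. Cui et al. (2026) address this in DR-SAC by training a variational autoencoder. At each update, DR-SAC draws $m$ latents from the Gaussian prior, decodes them, and takes the KL ball around the resulting empirical measure.

However, their analysis does not say how large $m$ must be. Their regret bound assumes an estimated kernel that has the same support as the true one and is close to it in KL divergence. A finite sample from a continuous law has neither property. The error does not vanish even when the decoder is perfect, because the adversary can exploit events that the sample misses.

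A decoder also offers more than a simulator does: we can choose its latent input and differentiate through it. This work determines how much that freedom is worth. All results assume a fixed radius $\delta$, a Gaussian latent, black-box access, and a value that is Lipschitz in the latent. The main contributions are:

- **An Exact Exponent in Every Dimension.** We determine the leading term of $\log N$ for the two ranges of $B$ given in the abstract. In all other cases with $B\ge L$, we determine it up to a constant factor. For unbounded values, the lower bound is non-asymptotic.

- **An Optimal Latent Design.** A non-adaptive weighted design attains the exponent in those ranges. The key step is a geometric inequality showing that the cost of missing rare latent directions is at most a small shift of the dual temperature.

- **The Limit of Prior Sampling.** In the same ranges, prior sampling has exponent $\min\{\delta B/\varepsilon,\ \delta^2L^2/(8\varepsilon^2)\}$ in every dimension. This identifies when DR-SAC's sampling step can be improved, and by how much.

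- **Regret Bounds.** With an exact decoder and an idealized critic, the design has regret $O(\min\{\Delta,\Delta^2/\alpha\})$, where $\Delta=\gamma\varepsilon/(1-\gamma)$. In the two ranges above, and if the reward range is at least $B$, no planner whose total budget has a smaller exponent can beat this order.

### 1.1 Related Works

**Sampling in KL-Robust Problems.** The KL worst-case expectation is, up to sign, the entropic value-at-risk (Ahmadi-Javid, 2012). Tabular guarantees for it depend on the smallest transition probability (Shi & Chi, 2022; Wang et al., 2026). Li (2026) gives upper and lower bounds for sample average approximation of bounded variables under $\phi$-divergences, including KL. Our term $\delta B/\varepsilon$ reflects the same rare-event effect. Sadana et al. (2024) study the optimistic bias of empirical entropic risk. These works draw from the nominal law, whereas we allow arbitrary latent queries.

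**Query Complexity of Gibbs Measures.** Holzmüller & Bach (2025) give rates for log-partition estimation on a cube, with constants that depend on the dimension. He & Zhang (2025) determine the cost of sampling smooth non-log-concave laws up to a constant in the exponent. The preprint arXiv:2612.35381 determines the dimension-free cost of exact sampling from Lipschitz tilts of a Gaussian, including tilts of a generator's output. Our problem involves a supremum over all temperatures, and our main result is the sharp dependence on dimension. The dimension-free limit is a short consequence of Gaussian isoperimetry, and we claim no novelty for that argument.

**Techniques.** Hiding a bump from an algorithm is classical (Novak, 1988). He & Zhang (2025) hide balls, and Zhou & Suzuki (2026) hide spherical caps. Our design is a form of directional simulation (Bjerager, 1988), and its analysis uses cap rearrangement (Baernstein & Taylor, 1976). Quadratic regret under entropy regularization is known for non-robust MDPs (Liu, 2026). Our robust version adapts the total-variance idea of Azar et al. (2013).

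## 2 Formulation

### 2.1 Notation and Robust Soft Backups

Consider an MDP with a finite action set $\mathcal A$, rewards $r(s,a)\in[0,R_{\max}]$, discount $\gamma\in(0,1)$ and temperature $\alpha>0$. The nominal successor of $(s,a)$ is $D(s,a,Z)$, where $D$ is a measurable decoder and $Z\sim P=\mathcal N(0,I_\ell)$.

For a probability measure $\nu$ and a function $f$ with finite exponential moments under $\nu$, define

$$\rho_\delta(f;\nu):=\inf_{D_{\rm KL}(\nu'\|\nu)\le\delta}\mathbb E_{\nu'}f=\sup_{\beta>0}\big\{-\beta\log\mathbb E_\nu e^{-f/\beta}-\beta\delta\big\}.\tag{1}$$

The equality is Theorem 1 of Hu & Hong (2013). We write $\rho_\delta(f)=\rho_\delta(f;P)$. The dual form depends only on the law of $f$, so the KL ball may be taken over latents or over successors. The robust soft Bellman operator is therefore

$$\mathcal TQ(s,a)=r(s,a)+\gamma\,\rho_\delta\big(V_Q(D(s,a,\cdot))\big),\qquad V_Q(s)=\alpha\log\sum_ae^{Q(s,a)/\alpha}.\tag{2}$$

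Its fixed point is $Q^\star$, with soft value $V^\star$. The robust soft values of a policy $\pi$ are $Q^\pi$ and $V^\pi$, and its regret is $\|V^\star-V^\pi\|_\infty$.

### 2.2 Decoder-Call Complexity

Let $\mathcal F(L,B)$ be the class of $L$-Lipschitz functions $f:\mathbb R^\ell\to\mathbb R$ with $\sup f-\inf f\le B$. We allow $B=\infty$.

**Assumption 2.1.** The value function $V$ being backed up satisfies $V(D(s,a,\cdot))\in\mathcal F(L,B)$ for all $(s,a)$.

**Remark 2.2.** Suppose $r$ is $L_r$-Lipschitz in the state and $\|D(s,a,z)-D(s',a,z')\|\le L_s\|s-s'\|+L_z\|z-z'\|$, with $\gamma L_s<1$. Then the soft value iterations in this paper preserve the Lipschitz constant $L_r/(1-\gamma L_s)$. Their fixed points satisfy Assumption 2.1 with $L=L_zL_r/(1-\gamma L_s)$ and $B=R_{\max}/(1-\gamma)$.

A *call* at $z$ returns $f(z)$. Our lower bounds allow it to reveal the whole germ of $f$ at $z$, including all derivatives that exist.

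**Definition 2.3.** $N$ is the least $m$ for which a randomized adaptive algorithm with $m$ calls outputs $\hat\rho$ satisfying $\mathbb P(|\hat\rho-\rho_\delta(f)|<\varepsilon/2)\ge2/3$ for every $f\in\mathcal F(L,B)$. We define $N_{\rm prior}$ in the same way when the query points must be i.i.d. draws from $P$.

We use the dimensionless parameters

$$K=\delta L/\varepsilon,\qquad b=B/L.$$

In asymptotic statements, $\delta>0$ is fixed and $K\to\infty$. The parameters $\ell\ge1$ and $b\in[1,\infty]$ may depend on $K$ arbitrarily. We call the range **regular** if $b\ge K/2$ or $b=o(K)$. Both fixed $b$ and $b=\infty$ are regular.

## 3 The Cost of a Robust Backup

We first define the exponent and establish the lower bound. We then analyze prior sampling and construct a design that attains the bound.

### 3.1 The Exponent and the Lower Bound

For $x>0$, let $y=y(x)>1$ solve $y-1+\log y=x$. Define

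$$\psi(x)=\frac12\log\frac{y-1+\log y}{1-1/y+\log y},\qquad \Psi=\min\big\{Kb,\ \ell\,\psi(K^2/\ell)\big\}.\tag{3}$$

**Proposition 3.1 (Properties of the Exponent).** *The function $\psi$ is increasing, $\psi(x)/x$ is strictly decreasing, and $\min\{x,1\}/12\le\psi(x)\le x/8$. Moreover, $\psi(x)\sim x/8$ as $x\to0$, and $\psi(x)=\frac12\log(x/\log x)+o(1)$ as $x\to\infty$.*

The proof is in Appendix A.1. In particular, $\ell\psi(K^2/\ell)$ increases with $\ell$ towards $K^2/8$, and $\Psi\to\infty$.

The hard instance is flat except for one conical pit. The pit must be small enough to escape the queries, yet deep and likely enough for the adversary to use. Optimizing its position and size produces $\psi$.

**Proposition 3.2 (Lower Bound for All Algorithms).**

*(a) If $b=\infty$ and $\ell\log y(K^2/\ell)\ge\delta$, then $N\ge\frac13\exp(\ell\psi(K^2/\ell))$.*

*(b) If the range is regular, then $\log N\ge(1-o(1))\Psi$.*

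*(c) There is a universal $c_0>0$ such that $\log N\ge c_0\Psi$ for all $\ell$ and all $b\ge1$, once $K$ is large.*

The proof is in Appendix A.2.

### 3.2 Sampling from the Prior

DR-SAC uses the empirical measure $\hat P$ of $m$ prior draws. We analyze its backup with the dual variable optimized exactly.

**Proposition 3.3 (Prior Sampling).** *For a suitable $m$ with $\log m\le\min\{Kb,K^2/8\}+O(\log K)$, every $f\in\mathcal F(L,B)$ satisfies*

$$0\le\mathbb E\,\rho_\delta(f;\hat P)-\rho_\delta(f)\le(1+o(1))\varepsilon.$$

*If the range is regular, then $\log N_{\rm prior}=(1+o(1))\min\{Kb,K^2/8\}$ in every dimension.*

The proof is in Appendix A.3.

**Key Challenges.** Three difficulties arise in closing the gap to Proposition 3.2. First, the dual optimum is unknown, so the design must work at all temperatures at once. Second, a net of the latent space is too large in high dimension. Third, an unseen point may be closest to observed points of a *different norm*, and the sharp constant requires using those points.

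### 3.3 An Optimal Latent Design

In the main case, we sample directions uniformly and use each direction at every radius on a grid. We then restore the Gaussian law by weighting the radii.

> **Algorithm 1: Latent design for a KL-robust backup**
>
> **Require:** $K$, $b$, $\ell$.
>
> 1. **If** $Kb\le\ell\psi(K^2/\ell)$ or $\ell>K^3$, return the empirical measure of Proposition 3.3.
> 2. **Else if** $\ell<\log^2K$, set $\tau=1/(K\log^3K)$. Return the law of $Z$ after rounding each coordinate towards zero onto $\{\tan(j\tau):j\in\mathbb Z,\ |j\tau|<\pi/2\}$.
> 3. **Else** set $t_j=j/K^2$ for $0\le j\le J=\lceil K^2(\sqrt\ell+K^2)\rceil$, and $t_{J+1}=\infty$. Let $p_j=P(t_j\le\|Z\|<t_{j+1})$. Draw i.i.d. uniform unit vectors $\omega_1,\dots,\omega_k$, with $k$ given by (10). Return the measure with mass $p_j/k$ at each point $t_j\omega_i$.
>
> **Ensure:** A probability measure $\hat P$ with finitely many atoms.

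**Proposition 3.4 (Bias of the Design).** *Algorithm 1 uses at most $e^{(1+o(1))\Psi}$ atoms. Uniformly over $f\in\mathcal F(L,B)$,*

$$-o(\varepsilon)\le\mathbb E\,\rho_\delta(f;\hat P)-\rho_\delta(f)\le(1+o(1))\varepsilon.$$

The proof, in Appendix A.4, shows that the sampled objective in (1) at temperature $\beta$ is controlled by the true objective at temperature $\beta+L/K$. This shift costs $\delta L/K=\varepsilon$. Combining the bounds gives the main result, proved in Appendix A.5.

**Theorem 3.5 (Decoder-Call Complexity).** *Fix $\delta>0$ and let $K\to\infty$. For all $\ell\ge1$ and $b\ge1$, we have $c_0\Psi\le\log N\le(1+o(1))\Psi$. If the range is regular, then $\log N=(1+o(1))\Psi$.*

## 4 Consequences for DR-SAC

### 4.1 Comparison with Prior Sampling

For $b\ge K/2$, the optimal exponent divided by that of prior sampling is asymptotically $8\psi(x)/x$, where $x=K^2/\ell$. The table evaluates (3) at $y=2,10,100,1000$.

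| $x=K^2/\ell$ | 1.69 | 11.3 | 104 | 1006 |
|---|---|---|---|---|
| $\psi(x)$ | 0.175 | 0.631 | 1.46 | 2.42 |
| Ratio of exponents | 0.83 | 0.45 | 0.11 | 0.019 |

For such $b$, prior sampling has the optimal exponent exactly when $\ell/K^2\to\infty$. For fixed finite $b$, the crossover occurs earlier, at $\ell\sim2Kb/\log K$. If both $\ell$ and $b<\infty$ are fixed, then $N=K^{\ell+o(1)}$ while $N_{\rm prior}=e^{(1+o(1))Kb}$.

### 4.2 Regret

A critic that regresses exactly on freshly sampled targets applies (2) with $\rho_\delta(f)$ replaced by $\mathbb E\rho_\delta(f;\hat P)$. This operator is a $\gamma$-contraction. Let $\bar Q$ be its fixed point under Algorithm 1, let $\bar V=V_{\bar Q}$, and let $\bar\pi\propto e^{\bar Q/\alpha}$.

**Theorem 4.1 (Regret).** *Let $\Delta=\gamma\varepsilon/(1-\gamma)$.*

*(a) If $\bar V$ satisfies Assumption 2.1, the regret of $\bar\pi$ is at most $(1+o(1))\min\{\Delta,2\Delta^2/\alpha\}$.*

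*(b) Suppose the range is regular and $B\le R_{\max}<\infty$. Fix $\xi>0$ and let $K$ be large. For every planner that makes at most $e^{(1-\xi)\Psi}$ decoder calls in total, there is a two-action instance on which its regret is at least $\frac1{12}\min\{\Delta,\Delta^2/\alpha\}$ with probability at least $1/3$. On this instance, both $V^\star$ and $\bar V$ satisfy Assumption 2.1.*

The proof is in Appendix B. Part (a) uses $e^{(1+o(1))\Psi}$ calls *per backup*, while part (b) counts *all* calls. We do not bound the number of backups needed to train a critic.

## 5 Conclusions

For Lipschitz values of a Gaussian latent and regular ranges, we determined the exponent of the decoder-call complexity of a KL-robust backup. Reweighted, non-adaptive latent points attain it. In low dimension they replace the exponential cost of prior sampling by a polynomial one. In sufficiently high dimension, neither adaptivity nor gradients improve the exponent of DR-SAC's sampling step.

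The upper bounds are asymptotic and have large polynomial overheads. They do not cover decoder error or critic approximation, and the lower bounds do not cover methods that inspect the decoder's weights. The leading constant remains open when $b/K$ tends to a limit in $(0,1/2)$.

# Appendix

## A Proofs

We rescale so that $L=1$ and $\varepsilon=\delta/K$. States and rewards do not appear in this section, so $s$ and $r$ denote real variables. Write $M_\nu(\beta)=\mathbb E_\nu e^{-f/\beta}$, and let $\Phi$ be the standard normal distribution function.

We use four standard facts (see Ledoux, 2001).

- **Entropy inequality.** For $\lambda>0$, $\lambda\mathbb E_\nu g\le D_{\rm KL}(\nu\|P)+\log\mathbb E_Pe^{\lambda g}$.
- **Gaussian concentration.** If $g$ is 1-Lipschitz, then $\log\mathbb E_Pe^{\lambda(g-\mathbb Eg)}\le\lambda^2/2$ and $\operatorname{Var}_Pg\le1$. In particular, $\rho_\delta(f)\ge\mathbb Ef-\sqrt{2\delta}$.
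- **Gaussian isoperimetry.** If a closed set has $P$-measure at least $\Phi(x)$, its closed $t$-neighborhood has measure at least $\Phi(x+t)$.
- **Spherical isoperimetry.** Let $C(\theta)$ be the uniform measure of a cap of angular radius $\theta$ in $S^{\ell-1}$. For $\theta<\varphi\le\pi$, if a closed set has measure at least $C(\theta)$, its closed angular $(\varphi-\theta)$-neighborhood has measure at least $C(\varphi)$.

### A.1 Proof of Proposition 3.1

Put $h=1-1/y+\log y$, and define $\varphi=\varphi(x)\in(0,\pi/2)$ by $\sin\varphi=e^{-\psi(x)}$. Then

$$\sin^2\varphi=h/x,\qquad\cos^2\varphi=(y-1)^2/(xy).$$

Since $\log y\le y-1$, we have $y\ge1+x/2$ and $\log y\le x/2$. Hence

$$2\psi(x)\ge\cos^2\varphi\ge\frac{y-1}{2y}\ge\frac{\min\{x,1\}}6.\tag{4}$$

Differentiation gives $dh/dx=1/y$, so $2x\psi'(x)=(y-1)\log y/(yh)>0$. The inequality $\log y<\sqrt y-1/\sqrt y$ is equivalent to $x\log y<h(y-1)$. It follows that $2x\psi'(x)<\cos^2\varphi\le2\psi(x)$, so $\psi(x)/x$ is strictly decreasing.

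As $x\to0$, we have $y-1\sim x/2$ and $\cos^2\varphi\sim x/4$. Thus $\psi(x)\sim x/8$, and monotonicity gives $\psi(x)\le x/8$. As $x\to\infty$, we have $y\sim x$ and $h\sim\log x$, which gives the last claim. ∎

The next lemma explains the choice of $\psi$. For $n\ge1$, $c\in\mathbb R$ and $s>0$, define

$$\Lambda_n(c,s)=\frac{c^2+s^2-n}2-n\log\frac s{\sqrt n},\qquad u_\varphi(c,s)=c\sin\varphi-s\cos\varphi.$$

**Lemma A.1 (Critical Cone).** *Let $x=K^2/n$, $y=y(x)$ and $\varphi=\varphi(x)$. The function $\Lambda_n-Ku_\varphi$ is 1-strongly convex and has minimum zero. The minimum is attained at $(c^\star,s^\star)=(K\sin\varphi,\sqrt{n/y})$, where $\Lambda_n=Ku_\varphi=n\log y$.*

*Proof.* The Hessian is $\operatorname{diag}(1,1+n/s^2)$. Since $K\cos\varphi=\sqrt n(y-1)/\sqrt y=n/s^\star-s^\star$, the stated point is stationary. Using $K^2\sin^2\varphi=nh$, we get $\Lambda_n=\frac n2(h+1/y-1+\log y)=n\log y$ and $Ku_\varphi=nh-n(1-1/y)=n\log y$. ∎

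### A.2 Proof of Proposition 3.2

**Lemma A.2 (Hidden Pit).** *Let $c\ge0$, $s>0$ and $\varphi\in(0,\pi/2)$. Suppose $u=u_\varphi(c,s)>0$ and $\Lambda=\Lambda_\ell(c,s)\ge\delta$. There is a random $f\in\mathcal F(1,b)$ with $f\le0$ whose support contains any fixed point with probability at most $\sin^\ell\varphi$. If $b=\infty$, then always $\rho_\delta(f)\le-\delta u/\Lambda$. For any $b$, if $\zeta:=s/(u\sqrt\ell)<1$, then always*

$$\rho_\delta(f)\le-\frac\delta\Lambda\min\{b,u\}\,(1-\zeta^{2/3})^2.\tag{5}$$

*Proof.* Let $r=c+s\tan\varphi$, and draw $z_0$ uniformly from the centered ball of radius $r$. Set

$$W(z)=r\sin\varphi-\|z-z_0\|,\qquad f=-\min\{b,W_+\}.$$

The support bound is the ratio of the volumes of two balls.

Fix $z_0$, and let $\nu=\mathcal N((c/r)z_0,(s^2/\ell)I_\ell)$. Then $D_{\rm KL}(\nu\|P)\le\Lambda$ and

$$\mathbb E_\nu W\ge r\sin\varphi-\sqrt{(r-c)^2+s^2}=r\sin\varphi-s/\cos\varphi=u.$$

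By convexity, the mixture $(1-\delta/\Lambda)P+(\delta/\Lambda)\nu$ lies in the KL ball. Since $f\le0$, we obtain $\rho_\delta(f)\le(\delta/\Lambda)\mathbb E_\nu f$. This proves the claim for $b=\infty$.

For general $b$, we have $\operatorname{Var}_\nu W\le s^2/\ell=\zeta^2u^2$. Chebyshev's inequality gives $\nu(W\ge(1-\zeta^{2/3})u)\ge1-\zeta^{2/3}$, which implies (5). ∎

Suppose the lemma gives $\rho_\delta(f)\le-\varepsilon$. A correct algorithm outputs a number above $-\varepsilon/2$ with probability at least $2/3$ on the zero function, and at most $1/3$ on $f$. Couple the two runs using the same random seed. They agree unless a query of the run on the zero function lies in the support of $f$. That run is independent of $z_0$, so a union bound yields

$$N\ge\tfrac13\sin^{-\ell}\varphi.\tag{6}$$

**Part (a).** Take the parameters of Lemma A.1 with $n=\ell$. Then $u/\Lambda=1/K$, and (6) gives the claim.

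**Part (b), when $b\ge K/2$.** Fix $\xi\in(0,1/4]$, and apply Lemma A.1 with $n=\ell$ and $K'=(1-\xi)K$. We have

$$\Lambda=\ell\log y\ge\log(1+K'^2/2)\to\infty,\qquad u=\Lambda/K'\le K'/2\le b.$$

Moreover, $x\le2(y-1)$ and $1-1/y\le\log y$ give

$$\zeta^2=\frac{x}{\ell y\log^2y}\le\frac2\Lambda\to0.$$

Thus (5) gives $\rho_\delta(f)\le-\varepsilon$ for large $K$. By (6) and Proposition 3.1, $\log N\ge(1-\xi)^2\ell\psi(K^2/\ell)-\log3$. Letting $\xi\downarrow0$ proves this case.

**Part (b), when $b=o(K)$.** Fix $\xi\in(0,1/4]$ and put $\kappa=\Psi/\ell$. Define acute angles $\theta<\varphi$ by

$$\sin\theta=e^{-(1-\xi)\kappa},\qquad\sin\varphi=e^{-(1-2\xi)\kappa},$$

and take $(c,s)=\sqrt\ell(\cos\theta,\sin\theta)$. Then $\Lambda=(1-\xi)\Psi\to\infty$.

We have $\sin(\varphi+\theta)\le2\sin\varphi\cos\theta$ and $\cos^2\theta\le1-e^{-2\kappa}$. Concavity gives $1-e^{-2\xi\kappa}\ge\xi(1-e^{-2\kappa})$. Therefore

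$$u=\sqrt\ell\,\frac{\sin^2\varphi-\sin^2\theta}{\sin(\varphi+\theta)}\ge\frac\xi2\sin\varphi\sqrt{\ell(1-e^{-2\kappa})}\ge\frac\xi3\sin\varphi\sqrt{\min\{\Psi,\ell\}}.$$

Consequently,

$$\zeta=\frac{\sin\theta}{u}\le\frac{3e^{-\xi\kappa}}{\xi\sqrt{\min\{\Psi,\ell\}}}=O_\xi(\Psi^{-1/2}),$$

where we use $e^{2\xi\kappa}\ge2\xi\kappa$ when $\kappa>1$.

We next show that $u\ge\Psi/K$. Choose $\kappa_\xi\ge1$ such that $(\xi/3)e^{2\xi\kappa}\ge\kappa$ for all $\kappa\ge\kappa_\xi$.

- If $\kappa\le\kappa_\xi$, then $u\ge c_\xi\sqrt\Psi$ for some $c_\xi>0$. Since $\Psi/K\le\sqrt\Psi\sqrt{b/K}$, the claim holds whenever $b\le c_\xi^2K$.
- If $\kappa>\kappa_\xi$, then $x=K^2/\ell$ satisfies $\psi(x)\ge\kappa\ge1$. Hence $x\ge8$, $y\ge5$ and $h\ge1$, so $e^\kappa\le e^{\psi(x)}\le K/\sqrt\ell$. It follows that $\Psi/K\le\sqrt\ell\,\kappa e^{-\kappa}\le u$.

Also $b\ge\Psi/K$. Thus (5) gives $\rho_\delta(f)\le-\varepsilon$ for large $K$, and (6) gives $\log N\ge(1-2\xi)\Psi-\log3$. Let $\xi\downarrow0$.

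**Part (c).** With $\xi=1/4$, the last argument applies to every $b\le c_1K$, where $c_1>0$ is universal. For larger $b$, restrict to the subclass with range $c_1K$. Its exponent is $\min\{c_1K^2,\ell\psi(K^2/\ell)\}$, which is at least $\min\{8c_1,1\}\Psi$ because $\ell\psi(K^2/\ell)\le K^2/8$. ∎

### A.3 Proof of Proposition 3.3

We begin with two lemmas that are also used in Appendix A.4. Write $v\vee v_0=\max\{v,v_0\}$.

**Lemma A.3 (after Wellner, 1978).** *Let $Y_1,\dots,Y_k$ be i.i.d. with quantile function $q$, and let $v_0,\eta\in(0,1)$. With probability at least $1-e^{-kv_0\eta^2/2}$, every nonincreasing $g\ge0$ satisfies*

$$\frac1k\sum_ig(Y_i)\ge(1-\eta)\int_0^1g(q(v\vee v_0))\,dv.$$

*Proof.* Write $Y_i=q(U_i)$ with $U_i$ uniform, and let $\Gamma$ be the empirical distribution function of the $U_i$. The process $\Gamma(v)/v$ is a reverse martingale. Doob's inequality and the binomial Chernoff bound at $v_0$ show that $\Gamma(v)\ge(1-\eta)v$ on $[v_0,1]$ with the stated probability.

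The function $g(q(v\vee v_0))$ is at most $g(q(v))$. Each of its nonempty superlevel sets is an initial interval containing $v_0$. Integrating over levels proves the claim. ∎

**Lemma A.4 (Temperature Shift).** *Let $f$ be 1-Lipschitz, $0<\eta'\le\delta$ and $w\ge0$. Suppose that for every $\beta>0$, with $\beta'=\beta+1/K$,*

$$M_P(\beta')\le e^{\eta'}\big(e^{w/\beta}M_{\hat P}(\beta)\big)^{\beta/\beta'}.\tag{7}$$

*Then $\rho_\delta(f;\hat P)\le\rho_\delta(f)+\delta/K+\sqrt{2\eta'}+w$.*

*Proof.* Taking logarithms gives

$$-\beta\log M_{\hat P}(\beta)-\beta\delta\le-\beta'\log M_P(\beta')-\beta'(\delta-\eta')+\delta/K+w.$$

The right side is at most $\rho_{\delta-\eta'}(f)+\delta/K+w$. By (1), $\rho_\delta(f)$ is convex in $\delta$. Hence $\rho_{\delta-\eta'}(f)-\rho_\delta(f)\le\mathbb Ef-\rho_{\eta'}(f)\le\sqrt{2\eta'}$. ∎

**Bias.** Jensen's inequality in (1) gives $\mathbb E\rho_\delta(f;\hat P)\ge\rho_\delta(f)$.

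For the other direction, set $\eta=K^{-4}$ and $r=K/2+K^{-1}\log(1/\eta)$. Let

$$v_0=\max\{\Phi(-r),\ \eta e^{-Kb}\},\qquad m=\lceil40K^8\log K/v_0\rceil.$$

Then $\log m\le\min\{Kb,K^2/8\}+O(\log K)$.

Let $q$ be the quantile function of $f(Z)$, and put $g(v)=q(v\vee v_0)-q(v)$. Gaussian isoperimetry shows that $q\circ\Phi$ is 1-Lipschitz.

- If $v_0=\Phi(-r)$, then $g(\Phi(x))\le(-r-x)_+$, so $\int_0^1e^{Kg}\le1+e^{K^2/2-Kr}=1+\eta$.
- Otherwise, $g\le b\,\mathbf 1\{v<v_0\}$ gives the same bound.

Hölder's inequality with exponents $\beta'/\beta$ and $K\beta'$ now yields

$$M_P(\beta')\le(1+\eta)\left(\int_0^1e^{-q(v\vee v_0)/\beta}\,dv\right)^{\beta/\beta'}.$$

By Lemma A.3, condition (7) holds with $\eta'=3\eta$ and $w=0$, except with probability $K^{-20}$. On the exceptional event, $\rho_\delta(f;\hat P)-\rho_\delta(f)\le|\mathbb E_{\hat P}f-\mathbb Ef|+\sqrt{2\delta}$. By Cauchy–Schwarz, this event contributes $O(K^{-10})$ to the bias. Lemma A.4 therefore bounds the bias by $\delta/K+O(K^{-2})$.

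**From bias to estimation.** The backup lies between the smallest and largest sampled values. Gaussian concentration bounds its variance by $2\log(2m)+2=K^{O(1)}$.

Fix $\xi>0$ and run the sampler with $(1+\xi)K$ in place of $K$. Average $K^{O(1)}$ independent backups and subtract $\varepsilon/(2+2\xi)$. By Chebyshev's inequality, the error is below $\varepsilon/2$ with probability at least $2/3$ for large $K$. The exponent grows by a factor of at most $(1+\xi)^2+o(1)$. Letting $\xi\downarrow0$ proves the upper bound on $N_{\rm prior}$.

**Lower bound.** Let $f(z)=-\min\{b,(z_1-r)_+\}$, for a new threshold $r>0$. A prior draw lies in its support with probability at most $e^{-r^2/2}$. Repeat the mixture argument of Lemma A.2 with $\nu=\mathcal N(ce_1,I_\ell)$ and $\Lambda=c^2/2$. If $c-r\to\infty$, it gives

$$\rho_\delta(f)\le-(1-o(1))\frac{2\delta}{c^2}\min\{b,c-r\}.$$

For $b\ge K/2$, take $c=(1-\xi)K$ and $r=c/2$. For $b=o(K)$, take $c^2=2(1-\xi)Kb$ and $r=(1-\xi)c$. In both cases $\rho_\delta(f)\le-\varepsilon$ for large $K$, and $r^2/2\ge(1-\xi)^3\min\{Kb,K^2/8\}$. The coupling behind (6) gives $N_{\rm prior}\ge e^{r^2/2}/3$. ∎

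### A.4 Proof of Proposition 3.4

**Case 1 of Algorithm 1.** We have $\min\{Kb,K^2/8\}=(1+o(1))\Psi$ and $\log K=o(\Psi)$. Proposition 3.3 gives the claim.

**Case 2.** Rounding moves the coordinate $z_i$ by at most $\tau(1+z_i^2)$, so it changes $f(z)$ by at most $\tau(\ell+\|z\|^2)$. The entropy inequality with $\lambda=1/4$ gives $\mathbb E_\nu\|Z\|^2\le4\delta+2\ell$ throughout the KL ball. The backup therefore changes by at most $\tau(3\ell+4\delta)=o(1/K)$.

There are at most $(\pi/\tau+1)^\ell=e^{(1+o(1))\ell\log K}$ atoms. In this case $\Psi=(1+o(1))\ell\log K$, by Proposition 3.1.

**Case 3.** Here $\log^2K\le\ell\le K^3$ and $\Psi=\ell\psi(K^2/\ell)$. By (4), $\log K=o(\Psi)$. Set

$$n=\ell-2,\quad d=\ell-1,\quad\xi=(\log K)^{-1/2},\quad K_+=(1+\xi)K,$$

$$\varphi=\varphi(K_+^2/n),\qquad\theta_0=\varphi-\arctan(\xi\sin\varphi\cos\varphi),\qquad v_0=C(\theta_0).$$

Then $0<\theta_0<\varphi<\pi/2$. For acute $\theta$,

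$$\frac{\sin^d\theta}{d}\le\int_0^\theta\sin^n\vartheta\,d\vartheta,\qquad\frac{\sin^d\theta}{\pi d}\le C(\theta)\le\sin^d\theta.\tag{8}$$

The lower bounds follow by inserting $\cos\vartheta\le1$ in the integral. The upper bound follows by substituting $\sin\vartheta=\sin\theta\sin\vartheta'$ and using $\cos\vartheta\ge\cos\vartheta'$.

Let $q_t$ be the quantile function of $f(t\omega)$ for a uniform unit vector $\omega$. Define

$$M_0(\beta)=\mathbb E\int_0^1\exp\big(-q_{\|Z\|}(v\vee v_0)/\beta\big)\,dv.$$

This is the partition function after the lowest $v_0$ fraction of values on each sphere has been raised to the $v_0$-quantile. The next lemma is the central estimate.

**Lemma A.5 (Missing Rare Directions).** *For large $K$, every 1-Lipschitz $f$ and every $\beta>0$ satisfy*

$$M_P(\beta')\le(1+K^{-4})\,M_0(\beta)^{\beta/\beta'},\qquad\beta'=\beta+1/K.$$

*Proof.* Add a constant to $f$ so that $M_0(\beta)=1$. This multiplies both sides by the same factor.

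Write $c=Z_1=t\cos\theta$ and $s=\|(Z_2,\dots,Z_\ell)\|=t\sin\theta$. The pair $(c,s)$ has density $As^ne^{-(c^2+s^2)/2}$ for a constant $A$. The variables $t$ and $\theta$ are independent, and $C(\theta)$ is uniform. Thus $F(t,\theta):=q_t(C(\theta))$ has the law of $f(Z)$, and $M_0(\beta)=\mathbb Ee^{-F(t,\theta\vee\theta_0)/\beta}$.

*Step 1: comparison across spheres.* Rotate coordinates by setting $t'=t\cos(\varphi-\theta)$ and $u=t\sin(\varphi-\theta)=u_\varphi(c,s)$. We claim that

$$F(t',\varphi)\le F(t,\theta)+u\qquad\text{for }0<\theta<\varphi.\tag{9}$$

The set $\{\omega:f(t\omega)\le F(t,\theta)\}$ has measure at least $C(\theta)$. Its $(\varphi-\theta)$-neighborhood has measure at least $C(\varphi)$. Each $\omega'$ in that neighborhood has a partner $\omega$ in the set with

$$\|t'\omega'-t\omega\|^2\le t^2+t'^2-2tt'\cos(\varphi-\theta)=u^2.$$

The Lipschitz property gives (9).

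*Step 2: splitting the integral.* Put $\lambda=\beta/\beta'$, so that $1/\beta'=\lambda/\beta=(1-\lambda)K$. Convexity gives $e^{-F/\beta'}\le\lambda e^{-F/\beta}+1-\lambda$. The region $\{\theta\ge\theta_0\}$ therefore contributes at most $1$ to $M_P(\beta')$. On $\{\theta<\theta_0\}$, convexity and (9) give

$$e^{-F(t,\theta)/\beta'}\le\lambda e^{-F(t',\varphi)/\beta}+(1-\lambda)e^{Ku}.$$

Hence $M_P(\beta')\le1+I_1+I_2$, where

$$I_1=\mathbb E\big[e^{-F(t',\varphi)/\beta};\theta<\theta_0\big],\qquad I_2=\mathbb E\big[e^{Ku};\theta<\theta_0\big].$$

*Step 3: bounding $I_1$.* On $\{\theta<\theta_0\}$, we have $t'>0$ and $u>\xi t'\sin\varphi\cos\varphi$. Since $s=t'\sin\varphi-u\cos\varphi$, it follows that $0<s<t'\sin\varphi\,(1-\xi\cos^2\varphi)$. Integrate out $u$, using $e^{-u^2/2}\le1$. The sub-density of $t'$ on this event is at most

$$Ae^{-t'^2/2}\,\frac{(t'\sin\varphi)^d(1-\xi\cos^2\varphi)^d}{d\cos\varphi}.$$

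By (8), the sub-density of $t$ on $\{\theta\le\varphi\}$ is at least $Ae^{-t^2/2}(t\sin\varphi)^d/d$. Since $F$ is nondecreasing in its second argument, $\mathbb E[e^{-F(t,\varphi)/\beta};\theta\le\varphi]\le M_0(\beta)=1$. Comparing the two densities gives

$$I_1\le e^{-\xi d\cos^2\varphi}/\cos\varphi.$$

*Step 4: bounding $I_2$.* Write the density of $(c,s)$ as $A_0e^{-\Lambda_n(c,s)}$. For $s\ge\sqrt n$, we have $\Lambda_n\le c^2/2+(s-\sqrt n)^2$. Integrating over this region gives $A_0\le\sqrt2/\pi$.

By Lemma A.1 with $K_+$, the function $\Lambda_n-K_+u$ is 1-strongly convex with minimum zero. Thus $\mathbb Ee^{K_+u}\le2\pi A_0<3$. Hölder's inequality and (8) yield

$$I_2\le3v_0^{\xi/(1+\xi)}\le3\exp\left(-\frac{\xi\,d\cos^2\varphi}{2(1+\xi)}\right).$$

Finally, (4) gives $\xi d\cos^2\varphi\ge\xi\min\{K^2,n\}/6=\Omega(\log^{3/2}K)$, and $1/\cos\varphi=O(K)$. Hence $I_1+I_2\le K^{-4}$ for large $K$. ∎

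*Number of atoms.* Take

$$k=\lceil40K^8\log K/v_0\rceil.\tag{10}$$

The definition of $\theta_0$ gives

$$\sin\theta_0=\frac{\sin\varphi\,(1-\xi\cos^2\varphi)}{\sqrt{1+\xi^2\sin^2\varphi\cos^2\varphi}}.$$

By (4), $\log(1/\sin\theta_0)\le(1+6\xi)\psi(K_+^2/n)$ for large $K$. Proposition 3.1 gives $n\psi(K_+^2/n)\le(1+\xi)^2\Psi$. Using (8), $d/n\to1$ and $J=O(K^4)$, the number $(J+1)k$ of atoms is at most $e^{(1+o(1))\Psi}$.

*Truncation.* Let $w=K^{-2}$ and $T=t_J\ge\sqrt\ell+1/w$. Let $f^\circ$ be $f$ composed with projection onto the ball of radius $T$. It is 1-Lipschitz and agrees with $f$ at every atom. Gaussian concentration gives $\mathbb Ee^{(\|Z\|-T)/w}\le1$. The entropy inequality then gives $\mathbb E_\nu(\|Z\|-T)_+\le w(\delta+1)$ on the KL ball. Thus $|\rho_\delta(f)-\rho_\delta(f^\circ)|\le w(\delta+1)$, and we may replace $f$ by $f^\circ$.

*Bias.* The measure $\mathbb E\hat P$ is the law of $Z$ with its norm rounded down to the grid. This rounding changes $f^\circ$ by at most $w$. Jensen's inequality gives $\mathbb E\rho_\delta(f^\circ;\hat P)\ge\rho_\delta(f^\circ)-w$.

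For the upper bound, apply Lemma A.3 at each radius with $\eta=K^{-4}$. The quantiles of $f^\circ$ satisfy $q_{t_j}\le q_t+w$ for $t\in[t_j,t_{j+1})$. Hence, except with probability $(J+1)K^{-20}$,

$$M_{\hat P}(\beta)\ge(1-\eta)e^{-w/\beta}M_0(\beta)\qquad\text{for all }\beta>0.$$

Lemma A.5 now gives (7) with $\eta'=3\eta$. On the exceptional event, the error is at most $T+\sqrt\ell+\sqrt{2\delta}=O(K^2)$. Lemma A.4 bounds the bias by $\delta/K+O(K^{-2})$. ∎

### A.5 Proof of Theorem 3.5

Proposition 3.2 gives the lower bounds. In Case 2 of Algorithm 1, the backup is deterministic and has error $o(\varepsilon)$. In Cases 1 and 3, its variance is $K^{O(1)}$ and $\log K=o(\Psi)$. In Case 3, the variance bound holds because all atoms have norm at most $T$.

The averaging argument of Appendix A.3 therefore applies. Replacing $K$ by $(1+\xi)K$ multiplies $\Psi$ by at most $(1+\xi)^2$, by Proposition 3.1. Letting $\xi\downarrow0$ gives $\log N\le(1+o(1))\Psi$. ∎

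## B Regret Bound

We return to the notation of Section 2.

**Lemma B.1 (Reward Perturbation).** *Let $\tilde Q$ be the optimal robust soft $Q$-function for rewards $r+p$, where $0\le p\le(1-\gamma)\Delta'$. The policy $\pi\propto e^{\tilde Q/\alpha}$ has regret at most $\min\{\Delta',2\Delta'^2/\alpha\}$ for rewards $r$.*

*Proof.* Put $\tilde V=V_{\tilde Q}$. Define $e(s,a)=\tilde Q-Q^\star$ and $e(s)=\tilde V-V^\star$, both of which lie in $[0,\Delta']$. Define $u(s,a)=Q^\star-Q^\pi$ and $u(s)=V^\star-V^\pi$.

Since $V^\pi\ge\tilde V-\Delta'\ge V^\star-\Delta'$, the linear bound holds. It remains to prove the quadratic bound when $\Delta'\le\alpha/2$.

The soft Bellman identities give

$$u(s)=\mathbb E_\pi[u(s,a)+e(s,a)]-e(s),\qquad e(s)=-\alpha\log\mathbb E_\pi\exp(-e(s,a)/\alpha).$$

Using $\exp(z)\le1+z+z^2$ for $z\le1$, and $0\le e(s)\le\mathbb E_\pi e(s,a)$, we obtain

$$\mathbb E_\pi e(s,a)-e(s)\le\frac{\operatorname{Var}_\pi e(s,a)}\alpha\le\frac{\mathbb E_\pi e(s,a)^2-e(s)^2}\alpha.$$

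Thus $G=u+e^2/\alpha$ satisfies $G(s)\le\mathbb E_\pi G(s,a)$.

Fix $(s,a)$, and let $\nu$ be a worst-case successor law for $V^\pi$. It exists because the KL ball is weakly compact in $L^1$. Put $g=r(s,a)+\gamma\mathbb E_\nu V^\star-Q^\star(s,a)\ge0$. Then

$$u(s,a)=\gamma\mathbb E_\nu u(s')-g,\qquad e(s,a)\le\gamma\mathbb E_\nu e(s')+p(s,a)+g.$$

The second inequality and $0\le e\le\Delta'$ imply $e(s,a)^2\le\gamma\mathbb E_\nu e(s')^2+2\Delta'(p(s,a)+g)$. Since $2\Delta'\le\alpha$, the terms in $g$ have a nonpositive sum in $G(s,a)$. Therefore

$$G(s,a)\le\gamma\sup_{s'}G(s')+2(1-\gamma)\Delta'^2/\alpha.$$

Averaging over actions and taking the supremum gives $u(s)\le G(s)\le2\Delta'^2/\alpha$. ∎

**Proof of Theorem 4.1(a).** The function $\bar Q$ solves the exact robust Bellman equation once each reward is increased by $\gamma$ times the bias of the backup of $\bar V$. By Proposition 3.4, these perturbations lie in an interval of length $(1+o(1))\gamma\varepsilon$. Adding a constant to all rewards does not change $\bar\pi$. Lemma B.1 therefore applies with $\Delta'=(1+o(1))\Delta$. ∎

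**Proof of Theorem 4.1(b).** Appendix A.2 supplies a random $f\in\mathcal F(L,B)$ with $-B\le f\le0$ and $\rho_\delta(f)\le-\varepsilon$. Any fixed point lies in its support with probability at most $e^{-(1-o(1))\Psi}$. Draw $I$ uniformly from $\{1,2\}$, and set $f_I=f$ and $f_{3-I}=0$.

The states are $s_0$ and the pairs $(i,v)\in\{1,2\}\times[0,B]$. The reward is $0$ at $s_0$ and $R_{\max}-v$ at $(i,v)$. For $a\in\{1,2\}$, define

$$D(s_0,a,z)=(a,-f_a(z)),\qquad D((i,v),a,z)=(i,-f_i(z)).$$

On each branch, both $V^\star$ and $\bar V$ equal $-v$ plus a constant, so Assumption 2.1 holds. Solving (2) gives

$$Q^\star(s_0,a)=\text{const}+\frac{\gamma}{1-\gamma}\rho_\delta(f_a).$$

Action $I$ is thus worse than the other action by at least $\Delta$.

Run the planner on the instance $f_1=f_2=0$. This run is independent of $(I,f)$. With probability at least $1/2$, its policy gives action $I$ probability at least $1/2$ at $s_0$. For large $K$, the run queries the support of $f$ with probability at most $1/6$. Hence, on some fixed instance, the planner outputs $\pi$ with $\pi(I\mid s_0)\ge1/2$ with probability at least $1/3$.

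On this event, with $\pi^\star\propto e^{Q^\star/\alpha}$,

$$V^\star(s_0)-V^\pi(s_0)\ge\alpha D_{\rm KL}\big(\pi(\cdot\mid s_0)\,\|\,\pi^\star(\cdot\mid s_0)\big)\ge\alpha\log\cosh\frac\Delta{2\alpha}\ge\frac1{12}\min\left\{\Delta,\frac{\Delta^2}\alpha\right\}.$$

The last step uses $\log\cosh z\ge\frac13\min\{z,z^2\}$ for $z\ge0$. ∎
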